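# Approximating multi-label cooperative cuts: nearly tight factors for symmetric costs or few labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label cooperative cut energies charge the boundaries of a labeling by nondecreasing submodular functions of edges. The known approximation factor for expansion moves can be linear in the number $m$ of edges. We give randomized polynomial-time algorithms with smaller worst-case factors on graphs with $n$ nodes. If one function charges all cut edges, the factor is $O(\sqrt n\log n)$ for any number of labels. If each label pays for its outgoing boundary, and the cost functions agree within a factor $\sigma$ on every edge set, it is $O(\sigma\sqrt{\nu n}\log^{5/2}n)$. Here $\nu$ is at most the number of labels, and at most 2 for costs invariant under edge reversal. For bounded $\nu$, neither the exponent of $n$ nor that of $\sigma$ can be lowered unless NP = RP. Without any bound on $\nu$, we also obtain $O(\sigma m^{4/5}\log n)$.

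## 1. Introduction

Graph cuts and move-making algorithms [2] are standard tools for MAP inference when a boundary costs the sum of its edge weights. Cooperative cuts [9] replace this sum by a submodular function, so that similar edges can share their cost. The resulting energies are global, and in general they are not submodular in the variables. For two labels, Jegelka and Bilmes [10] give factors $O(n)$ and $O(\sqrt m\log m)$. They also show that polynomially many oracle queries cannot achieve $o(\sqrt{n/\log n})$.

Less is known for multiple labels. In [8], Jegelka and Bilmes introduce two models, M1 and M2, and state a factor $\beta(1+\gamma)$ for expansion moves on M2. Here $\gamma$ compares the edge costs of different labels. The term $\beta$ measures how much the sum of single-edge costs overestimates the cost of the optimal boundaries. It can be of order $m$, and hence $n^2$, even for two labels with the same cost function.

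Kohli et al. [12] treat costs built from a few groups of edges. Chekuri and Ene [3] obtain a factor $O(\log n)$ for boundary costs that are symmetric and submodular on *nodes*, which cooperative costs need not be. For general costs, one can combine the ellipsoidal approximation of [6] with an algorithm for Potts energies [11]. This gives $O(\sqrt m\log m)$ for M1, and $O(\sqrt{|\mathcal L|m}\log m)$ for M2 with label set $\mathcal L$ and identical cost functions.

We improve these worst-case bounds. The table omits logarithms and assumes identical cost functions. Functions that differ by a factor $\sigma$ multiply our bounds for M2 by $\sigma$.

| Model | Expansion moves [8] | Via [6, 11] | This paper |
|---|---|---|---|
| M1 | $m$ | $\sqrt m$ | $\sqrt n$ |
| M2, symmetric costs | $m$ | $\sqrt{\lvert\mathcal L\rvert m}$ | $\sqrt n$ |
| M2, general | $m$ | $\sqrt{\lvert\mathcal L\rvert m}$ | $\min\{\sqrt{\lvert\mathcal L\rvert n},\ n,\ m^{4/5}\}$ |

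The exponent in the first two rows is optimal. In the last row it is optimal for polylogarithmically many labels, and a gap remains for more.

## 2. Models and parameters

Let $\mathcal G=(\mathcal V,\mathcal E)$ be the structure graph. A labeling $\mathbf x\in\mathcal L^{\mathcal V}$ has classes $X_k=\{u\mid x_u=k\}$ and unary cost $\psi(\mathbf x)=\sum_u\psi_u(x_u)$. Let $\Gamma(\mathbf x)$ be the set of edges whose endpoints have different labels. In a directed graph, let $\Gamma_k(\mathbf x)$ be the set of edges leaving $X_k$. The models of [8] are as follows.

**M1** The graph is undirected, and $E_f(\mathbf x)=\psi(\mathbf x)+f(\Gamma(\mathbf x))$.

**M2** The graph is directed, and $E_f(\mathbf x)=\psi(\mathbf x)+\sum_k f_k(\Gamma_k(\mathbf x))$.

The functions $f$ and $f_k$ are nondecreasing and submodular, vanish on $\emptyset$, and are given by value oracles. All costs are nonnegative integers whose bit length counts towards the input size. We fix an optimal labeling $\mathbf x^*$ with classes $X_k^*$.

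We write $\delta X$ for the edges with exactly one endpoint in $X$, in either direction, and $\mathcal V(A)$ for the endpoints of the edges in $A$. The notation $uv$ for an edge ignores its direction. Throughout, $\lambda=\lceil\log_2(4n)\rceil$.

Put $g=f$ in M1 and $g(A)=\max_kf_k(A)$ in M2. Two parameters describe an instance of M2.

**Definition 1.** *The spread $\sigma\ge1$ is the least number with $f_k(A)\le\sigma f_\ell(A)$ for all $k,\ell,A$. We assume that it is finite. The imbalance $\nu$ is the least positive integer with*
$$\sum_k g(\delta X_k^*)\le\nu\sum_k g(\Gamma_k(\mathbf x^*)).$$

The function $g$ is nondecreasing and subadditive, and $\delta X_k^*\subseteq\bigcup_\ell\Gamma_\ell(\mathbf x^*)$. Hence $\nu\le\min\{|\mathcal L|,n\}$. We call the costs *symmetric* if every edge has a reverse edge and reversing all edges of a set leaves each $f_k$ unchanged. In that case $\nu\le2$.

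For identical functions, $\sigma=\gamma=1$. In general, $\sigma$ obeys the bound $\max_{e,k,\ell}f_k(e)/(f_\ell(\mathcal E)-f_\ell(\mathcal E\setminus\{e\}))$ that [8] gives for $\gamma$. It may exceed the single-edge ratio $\max f_k(e)/f_\ell(e)$, but Theorem 3(b) shows that this ratio cannot replace it.

An optimum of zero is easy to find. Each connected component of $\{e\mid g(e)>0\}$ must take one label with zero unary cost. Otherwise, let $T$ be the least power of two that is at least $E_f(\mathbf x^*)$ in M1, and at least $\psi(\mathbf x^*)+\sum_kg(\Gamma_k(\mathbf x^*))$ in M2. With $\sigma=1$ for M1,
$$\psi(\mathbf x^*)+g(\Gamma(\mathbf x^*))\le T\le2\sigma E_f(\mathbf x^*).\tag{1}$$
Our algorithms try the polynomially many possible values of $T$ and $\nu$ and keep the best labeling. We analyze the correct values.

As in algorithms for label cuts (see [19]), we pay for edges that are long in a relaxation by thresholding. The difficulty is to charge the remaining edges to few *nodes*, however many labels there are. Section 3 gives a test that relates edge costs to node counts. Section 4 defines the relaxation, and Section 5 turns its solution into random regions with cheap boundaries. Section 6 derives the approximation factors, and Section 7 the lower bounds.

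## 3. Merging nodes

We use two standard facts about submodular functions [13]. Both carry over to the maximum $g$.

First, for any $A\subseteq\mathcal E$ we can compute weights $w\ge0$ supported on $A$ with $w(A)=g(A)$ and $w(A')\le g(A')$ for all $A'$. To do so, apply the greedy algorithm to a function attaining the maximum at $A$.

Second, let $\hat g$ be the maximum of the Lovász extensions of the cost functions. On $\mathbb R_+^{\mathcal E}$ it is convex, nondecreasing and positively homogeneous, and it agrees with $g$ on indicator vectors. Therefore
$$g(\{e\mid a_e\ge t\})\le\hat g(a)/t\qquad\text{for } a\ge0,\ t>0.\tag{2}$$

A partition of $\mathcal V$ is *safe* for a budget $B$ if every $X$ with $g(\delta X)\le B$ is a union of its classes. We call these classes *atoms*. The partition into singletons is safe. An edge set $A$ *passes the test* for $B$ if
$$g(A)\le B\,|\mathcal V(A)|.$$

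**Lemma 1.** *Suppose a partition is safe for $B$, every edge of $A$ joins two different atoms, and $A$ fails the test for $B$. Then a strictly coarser safe partition can be computed in polynomial time.*

*Proof.* We use the argument for strong components in [1]. Take the weights $w$ for $A$, and put the $t\le|\mathcal V(A)|$ atoms that meet $\mathcal V(A)$ into one group. While some group has a bipartition with weight at most $B$ between its two sides, split it. A minimum cut computation finds such a bipartition.

There are at most $t-1$ splits. If all groups ended as single atoms, we would have $g(A)=w(A)\le B(t-1)$. So some final group has at least two atoms. Any union of atoms $X$ that divides this group satisfies $g(\delta X)\ge w(\delta X)>B$. We may therefore merge the group into one atom. ∎

## 4. A relaxation with budgets

We use *levels* $j$, each with a budget $B_j$ and a partition that is safe for $B_j$. Levels $j\ge1$ also have a length scale $\epsilon_j$.

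- In M1 there is only level 1, with $B_1=T$ and $\epsilon_1=1/(2\lambda\sqrt n)$.
- In M2 the levels are $0,\dots,J$, where $J=\lceil\frac12\log_2(\lambda n/\nu)\rceil$, so $1\le J\le\lambda$. We set $B_j=2^{j-J}T$ and $\epsilon_j=2^{-j}/(2\lambda)$.

In both models,
$$\lambda\sum_{j\ge1}\epsilon_j\le\tfrac12.\tag{3}$$

A *copy* $c=(k,j)$ is a label together with a level. It has budget $B_c=B_j$ and unary costs $\psi_u(c)=\psi_u(k)$. In the manner of [17], we introduce a variable $y^c_{uv}=y^c_{vu}$ for every copy and every pair of nodes, adjacent or not. It stands for the event that both nodes take $c$. Abbreviate
$$p^c_u=y^c_{uu},\qquad d^c(u,v)=p_u^c+p_v^c-2y_{uv}^c,\qquad d_j=\sum_k d^{(k,j)}.$$
The constraints are:

- **(R1)** $0\le y^c_{uv}\le p_u^c$ and $\sum_cp_u^c=1$, and each $d^c$ satisfies the triangle inequality.
- **(R2)** $d_j(u,v)=0$ if $u,v$ lie in one atom of level $j$.
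- **(R3)** $\hat g\big((|y^c_{zu}-y^c_{zv}|)_{uv\in\mathcal E}\big)\le B_c\,p^c_z$ for every node $z$ and copy $c$.
- **(R4)** $\sum_{u,c}\psi_u(c)p_u^c\le T$, and $\hat g\big((d_j(u,v))_{uv\in\mathcal E}\big)\le2T$ for every $j$.
- **(R5)** In M2 only, $\sum_{c=(k,j):\,j\ge1}B_c\max_up_u^c\le2\nu T$.

Constraint (R3) enforces the budget of $c$ conditionally on $z$ taking $c$.

**Lemma 2.** *The relaxation is feasible, and a feasible point can be found in polynomial time.*

*Proof.* Give each label $k$ the lowest level $j$ with $g(\delta X_k^*)\le B_j$. It exists by (1), because the largest budget is $T$. For this copy, set $y^c_{uv}=1$ if $u,v\in X_k^*$. Set all other variables to zero.

Then (R1) holds, and (R2) follows from safety. In (R3), the vector is the indicator of $\delta X_k^*$ if $p_z^c=1$, and zero otherwise. On edges, $d_j$ is at most twice the indicator of $\Gamma(\mathbf x^*)$, so (1) gives (R4). In M2, a chosen level $j\ge1$ has $B_j<2g(\delta X_k^*)$, which gives (R5).

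The left sides of (R3)–(R5) are maxima of linear functions with coefficients of polynomial bit length. A maximizing function can be computed, for $\hat g$ by the greedy algorithm. Hence the ellipsoid method applies [7]. ∎

Fix a feasible point. By (R1), each $d^c$ is a pseudometric, and
$$|p^c_z-p^c_u|\le d^c(z,u),\qquad p_z^c-y^c_{zu}\le d^c(z,u).\tag{4}$$
Define the *long* edges by $H_0=\emptyset$ and $H_j=\{uv\in\mathcal E\mid d_j(u,v)>\epsilon_j\}$ for $j\ge1$. By (2) and (R4),
$$g(H_j)\le2T/\epsilon_j\qquad(j\ge1).\tag{5}$$

## 5. Regions with cheap boundaries

Nearby nodes will follow a common center. We choose the centers by the random shifts of Miller et al. [14, 15], and include the proof of the version we need.

**Lemma 3.** *Given a pseudometric $d$ on $\mathcal V$ and $\epsilon>0$, one can find in expected polynomial time a map $\zeta:\mathcal V\to\mathcal V$ such that, with $N(u)=\{\zeta(v)\mid d(u,v)\le\epsilon\}$:*

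1. *$d(z,u)\le\lambda\epsilon$ for all $z\in N(u)$;*
2. *$\sum_u|N(u)|\le8n$;*
3. *$\zeta(u)=\zeta(v)$ whenever $d(u,v)=0$.*

*Proof.* Draw independent integers $\xi_z\ge0$ with $\Pr[\xi_z\ge t]=2^{-t}$. Let $\zeta(u)$ maximize the score $\xi_z-d(z,u)/\epsilon$, with ties broken by a fixed order. This gives the third property.

With probability at least $3/4$, all $\xi_z$ are at most $\lambda-1$. Winning scores are nonnegative, so then $d(\zeta(v),v)\le(\lambda-1)\epsilon$ for all $v$. The first property follows.

Fix $u,z$ and all shifts except $\xi_z$. There is an integer $t\ge0$ such that $\zeta(u)=z$ exactly when $\xi_z\ge t$. Moving a distance of at most $\epsilon$ changes each score by at most 1, so $z\in N(u)$ implies $\xi_z\ge t-2$. Thus $\Pr[z\in N(u)]\le4\Pr[\zeta(u)=z]$, and $\mathbb E|N(u)|\le4$. The second property therefore holds with probability at least $1/2$. All three hold with probability at least $1/4$, and we repeat until they do. ∎

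For $j\ge1$, obtain $\zeta_j$ and $N_j$ by applying the lemma to $d_j$ and $\epsilon_j$. Let $\zeta_0$ be the identity. For a copy $c$ of level $j$ and a uniformly random $\theta\in(0,1]$, define the *region*
$$S(c,\theta)=\{u\mid p_z^c\ge\theta\text{ and }y^c_{zu}\ge p^c_z/3,\text{ where }z=\zeta_j(u)\}.$$
A node thus follows its center unless, conditionally on the center taking $c$, it is unlikely to take $c$ itself. Conditioning on a pivot node is also used in correlation clustering [4].

**Property 1.** *Every region is a union of atoms of its level. The probabilities $q_u^c=\Pr[u\in S(c,\theta)]$ satisfy $q_u^c\le3p_u^c$ and $\sum_cq_u^c\ge1/2$.*

*Proof.* Two nodes $u,v$ in one atom have the same center and $d^c(u,v)=0$. The latter implies $p^c_u=p^c_v$ and $d^c(z,u)=d^c(z,v)$, hence $y^c_{zu}=y^c_{zv}$ for all $z$. So a region contains both nodes or neither.

Now let $z=\zeta_j(u)$. If $y^c_{zu}\ge p^c_z/3$, then $q_u^c=p_z^c\le3y^c_{zu}\le3p_u^c$. Otherwise $q_u^c=0$ and $d^c(z,u)\ge p_u^c$. In both cases $q_u^c\ge p_u^c-d^c(z,u)$, using (4) in the first. Sum over $c$, and apply Lemma 3 and (3). ∎

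The main step is to charge the short boundary edges of a region to nodes. For a function $\kappa$ on nodes, write $\kappa(X)=\sum_{u\in X}\kappa(u)$.

**Lemma 4.** *The regions $S=S(c,\theta)$ of each level $j$ admit charges $\kappa_{c,\theta}:\mathcal V\to\mathbb R_+$ for which the following two claims hold.*

**Claim 1.** *For every $A\subseteq\delta S\setminus H_j$, one can compute in polynomial time at most $n$ subsets of $\delta S$ such that, if all pass the test for $B_j$, then $g(A)\le\kappa_{c,\theta}(\mathcal V(A))$.*

**Claim 2.** *The sum of $\mathbb E_\theta\,\kappa_{c,\theta}(\mathcal V)$ over all copies $c$ of level $j$ is at most $128\lambda\epsilon_jB_jn$ if $j\ge1$, and at most $\lambda B_0n$ if $j=0$.*

*Proof for $j\ge1$.* We drop the indices $c,j$ where they are fixed. Call $u$ *exposed* if some $z\in N(u)$ satisfies one of the following:

- (i) exactly one of $p_z$ and $p_u$ is at least $\theta$;
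- (ii) $p_z\ge\theta$ and $y_{zu}<2p_z/3$.

Let $U$ be the set of exposed nodes. Charge $4B_j$ to each of them, and zero to all other nodes.

For a node $z$ with $p_z>0$, let
$$D_z=\{uv\in\mathcal E\mid |y_{zu}-y_{zv}|\ge p_z/3\}.$$
By (R3) and (2), $g(D_z)\le3B_j$.

Consider $uv\in A$ with $u\in S$ and $v\notin S$. This edge is not long, so $\zeta(u)$ and $z=\zeta(v)$ both lie in $N(u)\cap N(v)$. Moreover, $p_{\zeta(u)}\ge\theta$. There are two cases.

- If $p_z<\theta$, the two centers lie on different sides of the threshold. Both $u$ and $v$ are then exposed by (i).
- If $p_z\ge\theta$, then $v\notin S$ means $y_{zv}<p_z/3$, so $v$ is exposed by (ii). Either $u$ is exposed too, or $y_{zu}\ge2p_z/3$ and hence $uv\in D_z$.

Let $A'$ consist of the edges of $A$ with both endpoints in $U$. We have covered $A$ by $A'$ and at most one set $D_{\zeta(v)}$ for each $v\in U\cap\mathcal V(A)$. If $A'$ passes the test, subadditivity gives
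$$g(A)\le B_j|\mathcal V(A')|+3B_j|U\cap\mathcal V(A)|\le4B_j|U\cap\mathcal V(A)|.$$
This proves Claim 1.

For fixed $u$ and $z$, event (i) has probability $|p_z-p_u|$. Event (ii) is possible only if $p_z<3(p_z-y_{zu})$, and then has probability $p_z$. By (4), the two probabilities add up to at most $4d^c(z,u)$. Summing over the copies of level $j$ and using Lemma 3,
$$\sum_c\mathbb E|U|\le4\sum_u\sum_{z\in N(u)}d_j(z,u)\le32\lambda\epsilon_jn.$$
This proves Claim 2.

*Proof for $j=0$.* Now $S=\{u\mid p_u\ge\theta\}$. Charge $B_0\min\{n,\,p_u/(p_u-\theta)\}$ to each $u\in S$, reading division by zero as $\infty$. Other nodes have charge zero.

For $u\in S$, let $A_u$ be the set of edges of $\delta S$ at $u$. Each $uv\in A_u$ has
$$y_{uu}-y_{uv}\ge p_u-p_v>p_u-\theta.$$
So (R3) with $z=u$, together with (2), gives $g(A_u)\le B_0p_u/(p_u-\theta)$. If $A_u$ passes the test, then also $g(A_u)\le B_0n$. The sets $A_u$ with $u\in S\cap\mathcal V(A)$ cover $A$, which proves Claim 1.

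The expected charge of $u$ is
$$B_0p_u\int_0^1\min\{n,1/t\}\,dt=B_0p_u(1+\ln n)\le\lambda B_0p_u.$$
Summing over nodes and copies proves Claim 2. ∎

## 6. Approximation factors

**Theorem 1.** *Under the assumptions of Section 2, a randomized algorithm with expected polynomial running time returns, with probability at least $1/2$, a labeling $\hat{\mathbf x}$ with*
$$E_f(\hat{\mathbf x})\le O(\sqrt n\log n)\,E_f(\mathbf x^*)\quad\text{in M1},$$
$$E_f(\hat{\mathbf x})\le O(\sigma\sqrt{\nu n}\log^{5/2}n)\,E_f(\mathbf x^*)\quad\text{in M2}.$$
*The constants are absolute. In particular, the factor for M2 with symmetric costs is $O(\sigma\sqrt n\log^{5/2}n)$ for any number of labels.*

*Proof.* Start with singleton atoms at all levels. Perform $4(\lambda+1)n$ trials of the following form, and keep the best labeling.

1. Solve the relaxation for the current atoms and compute the centers. If the relaxation is infeasible, abandon this guess of $T$ and $\nu$.
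2. Draw $2\lambda$ regions for every copy, all independently. List them as $S_1,S_2,\dots$ in a fixed order of nondecreasing level. Let $c_i$, $j(i)$ and $\kappa_i$ be the copy, level and charges of $S_i$.
3. If the regions cover $\mathcal V$, form a labeling $\mathbf x$ by giving the label of $c_i$ to the nodes of $P_i=S_i\setminus\bigcup_{h<i}S_h$.
4. Let $A_{ii}=\delta S_i\setminus H_{j(i)}$. For $h<i$, let $A_{hi}$ consist of the edges of $A_{hh}$ with both endpoints in $S_i$. For all $h\le i$, run the tests of Claim 1 for $A_{hi}\subseteq\delta S_h$. If a test fails, use Lemma 1 to coarsen the atoms of that level, and end the trial.

Lemma 1 applies in the last step because regions are unions of atoms. Expectations below refer to step 2, conditionally on everything before it.

*Coverage and unary costs.* By Property 1, a node stays uncovered with probability at most $e^{-\lambda}\le1/(4n)$. The expected number of regions containing it is at most $6\lambda$. The unary cost is at most $\Psi=\sum_i\sum_{u\in S_i}\psi_u(c_i)$, and $\mathbb E\Psi\le6\lambda T$ by (R4).

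For each model we define a random variable $\Phi\ge0$ that bounds $E_f(\mathbf x)$ whenever the regions cover $\mathcal V$ and all tests pass.

*Model M1.* Since $\Gamma(\mathbf x)\subseteq H_1\cup\bigcup_iA_{ii}$, Claim 1 allows us to take
$$\Phi=\Psi+g(H_1)+\sum_i\kappa_i(\mathcal V).$$
By (5) and Claim 2,
$$\mathbb E\Phi\le6\lambda T+4\lambda\sqrt n\,T+128\lambda\sqrt n\,T.$$

*Model M2.* Each class $X_k$ is a union of sets $P_i$. Thus $\sum_kf_k(\Gamma_k(\mathbf x))\le\sum_ig(\delta P_i)$.

Take an edge $uv$ with $u\in P_i$ and $v\notin P_i$. If $v\notin S_i$, the edge is in $\delta S_i$. Otherwise $v\in S_h$ for some $h<i$, so the edge is in $\delta S_h$ and has both endpoints in $S_i$. Since $j(h)\le j(i)$,
$$\delta P_i\subseteq\bigcup_{j\le j(i)}H_j\ \cup\ \bigcup_{h\le i}A_{hi}.$$
By Claim 1 we may take
$$\Phi=\Psi+\sum_{i:S_i\ne\emptyset}\ \sum_{j\le j(i)}g(H_j)+\sum_h\kappa_h(\mathcal V)+\sum_{h<i}\kappa_h(S_i).\tag{6}$$

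Regions of level 0 contribute nothing to the second term. For the others, (5) gives
$$\sum_{j\le j(i)}g(H_j)\le8\lambda2^{j(i)}T=8\lambda2^JB_{c_i}.$$
Also $\Pr[S_i\ne\emptyset]\le\max_up_u^{c_i}$. By (R5), the second term of (6) has expectation at most $32\lambda^22^J\nu T$.

By Claim 2, the third term has expectation at most
$$2\lambda(\lambda+64J)B_0n\le130\lambda^22^{-J}nT.$$
For $i\ne h$, the region $S_i$ is independent of $\kappa_h$. Each node lies in at most $6\lambda$ regions in expectation, so the expectation of the fourth term is at most $6\lambda$ times that of the third. By the choice of $J$,
$$\mathbb E\Phi=O(\lambda^22^J\nu+\lambda^32^{-J}n)\,T=O(\lambda^{5/2}\sqrt{\nu n})\,T.$$

*Number of trials.* Call a trial *good* if its regions cover $\mathcal V$ and $\Phi\le4\mathbb E\Phi$. Whatever happened earlier, a trial is good with probability at least $1/2$. The expected number of trials needed to see $(\lambda+1)n$ good ones is thus at most $2(\lambda+1)n$. By Markov's inequality, our trials contain that many with probability at least $1/2$.

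At most $(\lambda+1)(n-1)$ trials can coarsen a partition. Hence some good trial passes all tests, and (1) gives the stated factors. ∎

When $\beta$ is small, the bound of [8] may be the better one, and running both algorithms gives the minimum. For sparse graphs with $\nu$ close to $n$, Theorem 1 does not improve on a factor $m$. The next bound covers this case.

**Theorem 2.** *For M2 with spread $\sigma$, any directed graph and any number of labels, a factor $O(\sigma m^{4/5}\log n)$ can be achieved with probability at least $1/2$ in expected polynomial time.*

*Proof.* Let $L=\lceil m^{1/5}\rceil$. Delete all edges with $g(e)\le T/L$. An edge lies in at most one $\Gamma_k$, so restoring these edges adds at most $mT/L$ to any energy. In the remaining graph, at most $L$ labels have $\Gamma_k(\mathbf x^*)\ne\emptyset$.

Give every label an *open* and a *closed* copy. We seek probability vectors $p_u$ over the copies. With $d_e=\frac12\|p_u-p_v\|_1$ for $e=(u,v)$, we require:

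- $\sum_{u,c}\psi_u(c)p_u^c\le T$ and $\hat g(d)\le T$;
- $d_e=0$ if $g(e)>T$;
- $p_u^c\le p_v^c$ for every edge $(u,v)$ and closed copy $c$;
- $\sum_{c\text{ open}}\max_up_u^c\le L$.

The labeling $\mathbf x^*$ gives a solution if we use the open copy of $k$ exactly when $\Gamma_k(\mathbf x^*)\ne\emptyset$. We compute a solution as in Lemma 2.

Let $o_u$ be the mass of $p_u$ on open copies. Since $d_e=\sum_c\max\{p_u^c-p_v^c,0\}$, every edge $e=(u,v)$ satisfies
$$0\le o_u-o_v\le d_e\le o_u.\tag{7}$$
Draw $\theta$ uniformly from $[1/L,2/L]$, and let $Q=\{u\mid o_u\ge\theta\}$. For $u\in Q$, let $\tilde p_u$ be $p_u$ conditioned on the open copies. For other nodes, let $\tilde p_u=p_u$. Then $\tilde p_u\le Lp_u$.

We round $\tilde p$ by the procedure of Kleinberg and Tardos [11]. Each round draws a copy $c$ and a number $t\in(0,1]$ uniformly, and assigns $c$ to all unassigned nodes with $\tilde p_u^c\ge t$. They show that $u$ receives $c$ with probability $\tilde p_u^c$, and that $u,v$ receive different copies with probability at most $\|\tilde p_u-\tilde p_v\|_1$. The expected unary cost is thus at most $LT$, and no edge with $g(e)>T$ is cut. The cut edges $e=(u,v)$ are of three kinds.

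*Edges with $u\notin Q$.* By (7), $v\notin Q$ and $d_e<2/L$. So an edge is cut in this way with probability at most $4/L$.

*Edges with $u\in Q$ and $d_e\le L^{-2}$.* By (7), the event that $u\in Q$ and $v\notin Q$ has probability at most $Ld_e$. If both nodes are in $Q$, then $\|\tilde p_u-\tilde p_v\|_1\le2\|p_u-p_v\|_1/o_u\le4Ld_e$. So an edge is cut in this way with probability at most $5/L$. The first two kinds together cost at most $9mT/L$ in expectation.

*Edges with $u\in Q$ and $d_e>L^{-2}$.* By (2), these cost at most $L^2T$ for each copy used on $Q$. Let $K=2|\mathcal L|$. Each round assigns a given unassigned node with probability $1/K$, so the expected number of rounds is at most $\sum_{r\ge0}\min\{1,ne^{-r/K}\}\le\lambda K$. Given the past, a round assigns some node of $Q$ with probability at most
$$\frac1K\sum_{c\text{ open}}L\max_up_u^c\le L^2/K.$$
Hence at most $\lambda L^2$ copies are used on $Q$ in expectation.

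The expected energy is at most $(L+10m/L+\lambda L^4)T$. Markov's inequality and (1) finish the proof. ∎

## 7. Lower bounds

The $\Omega(\sqrt{n/\log n})$ oracle lower bound of [10] uses parallel paths between two terminals, which form an instance of M1 with two labels. So Theorem 1 is optimal for M1 up to $O(\log^{3/2}n)$.

For M2 we show that $\sigma$ and $\sqrt n$ must multiply. The proof combines the hidden-set functions of [6, 10, 18] with label-dependent costs, whose hardness is known for submodular cost allocation [5].

**Theorem 3.** *Fix $0<\eta<1/2$, and consider M2 with three labels and symmetric costs. Unless NP = RP, no algorithm with expected polynomial running time achieves either of the following with probability at least $1/2$:*

*(a) a factor $s\,n^{1/2-\eta}$ on instances with $m\le4n$ and $\sigma\le s$, where $s=s(n)$ is any given positive integer computable in time polynomial in $n$;*

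*(b) a factor $n^{1-\eta}$ on instances with $f_k(\{e\})=1$ for all $k$ and $e$.*

*Proof.* We reduce from positive 1-in-3 SAT [16]. Build an undirected graph whose nodes have lists of allowed labels and whose edges have types in $\{1,2,3\}$. An edge of type $k$ is *violated* if exactly one endpoint has label $k$. A labeling is *valid* if it obeys the lists and violates no edge.

For each variable, take a path $a_1a_2a_3a_4$ with lists $\{1,2\},\{2,3\},\{3,1\},\{1,2\}$ and edge types $2,3,1$. Its valid labelings are $(1,3,3,2)$, read as true, and $(2,2,1,1)$, read as false.

For each clause, add a node with list $\{1,2,3\}$. Join it to $a_1$ of its first variable, $a_4$ of its second and $a_2$ of its third, by edges of types 1, 2 and 3. In a valid labeling, this node has label $k$ exactly when the $k$-th variable is true. So a valid labeling exists exactly when the formula is satisfiable.

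Let $N$ be the number of nodes plus edges, and let $t=N^{\lceil2/\eta\rceil}$. In the instances below, every undirected edge becomes two opposite edges. We write $\bar A$ for the undirected edges underlying $A$, and $F_k$ for the undirected edges of type $k$.

(a) Take $t$ disjoint copies of the graph. Replace each edge by a path of $t$ edges of the same type, with unrestricted inner nodes. Then $n\le Nt^2$ and $m\le4n$. The unary cost is zero for allowed labels and $st$ for the others. For a nondecreasing submodular $h$, put
$$f_k(A)=h(\bar A)+(s-1)\,h(\bar A\cap F_k).$$
These costs are nondecreasing, submodular and symmetric, with $\sigma\le s$.

Let $R$ contain one independent, uniformly chosen edge from each of the new paths. Define
$$h_0(F)=\min\{|F|,t\},\qquad h_R(F)=\min\big\{|F\setminus R|+\min\{|F\cap R|,N\},\ t\big\}.$$
For a fixed $F$, choose $F'\subseteq F$ of size $h_0(F)$. If $|F'\cap R|\le N$, then $h_R(F)=h_0(F)$. So the two values differ with probability at most $\binom t{N+1}t^{-N-1}\le1/N!$.

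Stop the supposed algorithm after four times its expected time bound. It still succeeds with probability at least $1/4$. Run it with $h_0$. Its queries and output are independent of $R$, and there are polynomially many in $N$. With probability $1-o(1)$, the run and the energy of its output are therefore the same as with $h_R$.

Suppose the formula is satisfiable. Extend a valid labeling to the paths by changing labels only at edges of $R$. Under $h_R$ this labeling has energy at most $3N$. So with probability at least $1/4-o(1)$, our run with $h_0$ returns energy at most
$$3Ns(Nt^2)^{1/2-\eta}<st.$$

Suppose instead that the formula is unsatisfiable. Every labeling then breaks a list or violates an edge in each of the $t$ copies. If $v_k$ edges of type $k$ are violated, then $f_k(\Gamma_k)\ge s\min\{v_k,t\}$ under $h_0$. Hence every energy is at least $st$. This decides satisfiability with one-sided error.

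(b) Take $t$ copies without subdividing, so that $n\le Nt$. Give forbidden labels unary cost $t$, and put
$$f_k(A)=|\bar A\cap F_k|+\min\{1,|\bar A\setminus F_k|\}.$$
The optimum is at most 3 for a satisfiable formula and at least $t>3n^{1-\eta}$ otherwise. ∎

For M2 with identical but asymmetric costs and many labels, these results leave a gap between $n^{1/2-\eta}$ and $\min\{n,m^{4/5}\}$, up to logarithms.
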